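# Active Search with Region Sensing in Frozen Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

Region sensing searches for sparse signals through aggregate measurements of contiguous regions. Its theory assumes independent noise, but in an image much of the noise is the background itself, which is spatially correlated and does not change between measurements. We ask how many measurements are needed in such a background, and whether the shape of the regions matters.

For stationary Gaussian backgrounds with a roughly isotropic, decreasing spectrum, we give one formula for the sample complexity. It covers spatial pyramids and convex regions of every aspect ratio, in every fixed dimension. It is tight up to constants when the number $k$ of signals is bounded or noise dominates, and up to $O(\log(k+1))$ otherwise.

Shape changes the exponent. Take one signal of strength $\mu$ among $n$ pixels in the plane, unit sensor noise, the $1/|\omega|^2$ spectrum typical of natural images, and $\log n\lesssim\mu^2\le\sqrt n$. The optimal number of measurements is $\Theta(n/\mu)$ with a spatial pyramid, $\Theta(n/\mu^{4/3})$ with freely placed squares, and $\Theta(n/\mu^2)$ with rectangles. Under independent noise the three rates coincide.

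## 1 Introduction

*Region sensing* is a model of active search in which each measurement returns one number for a whole contiguous region. Ma, Garnett, and Schneider (2017) introduced it for aerial robots, whose field of view grows with altitude. They showed in 1d that their Region Sensing Index (RSI) finds $k$ signals of strength $\mu$ among $n$ locations in $\tilde O(n/\mu^2+k^2)$ measurements. The term $n/\mu^2$ is needed even with unconstrained sensing, so the restriction to regions appears to cost little.

That analysis uses independent noise. The experiments in the same paper use satellite images, where measuring a region twice returns the same value. There the regions come from a spatial pyramid, and RSI is reported to behave much like a scan at the best altitude. Is this the right way to search when the noise is the landscape?

We show that it can be polynomially wasteful. We model the background as *frozen clutter*: one draw of a correlated random field, shared by all measurements. Most of its power lies at long wavelengths. Differences between nearly coincident regions cancel these wavelengths and leave a thin, quiet strip along the edge. A pyramid cannot produce such a strip from a few measurements.

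We propose *Sliding Difference Search* (SDS), which tests these strips and refines the promising ones. It uses $O(n/W+k\log(n/k))$ measurements, where $W$ is an explicit *sweep rate* (Theorem 2). Every method needs $\Omega(n/W)$ measurements, even if it may use arbitrary convex regions of the same aspect ratio (Theorem 1).

The resulting design is quite different from a tiling. In the planar example of the abstract, SDS with squares uses side about $\mu$ and shifts of about $\mu^{1/3}$. The clutter in any one of these squares is at least of order $\mu$ times larger than the signal.

### 1.1 Related Work

Under independent noise, Arias-Castro, Candès, and Davenport (2013) proved the $\Omega(n/\mu^2)$ bound for all adaptive linear designs. Compressive binary search (Davenport and Arias-Castro 2012) and CASS (Malloy and Nowak 2014) nearly attain it. We borrow their coarse-to-fine structure. Our testing argument, which adds one signal to the environment, follows the pattern of that lower bound and of Castro (2014). Kaspi, Shayevitz, and Javidi (2016) and Chiu and Javidi (2020) let the noise grow with the region size, but draw it afresh for every query.

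The closest observation model is that of Krishnamurthy, Willett, and Raginsky (2012) and Jain, Soni, and Haupt (2013), who combine correlated clutter with sensor noise. The former whiten the observations. The latter optimize the sensing matrix and find empirically that cancelling clutter in the design helps. Both use passive, unconstrained projections. Adaptive sparse recovery (Indyk, Price, and Woodruff 2011; Price and Woodruff 2013) treats frozen noise without spatial structure, again with unconstrained projections.

Correlation is known to help sparse detection when every coordinate is observed (Hall and Jin 2010), and Yang and Xing (2026) exploit it in active testing of data streams. Binomial differencing is a classical clutter filter in radar (Skolnik 2001), and the term sweep rate comes from search theory (Koopman 1946). We know of no earlier sample complexity bounds for region sensing in correlated frozen clutter.

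## 2 Problem Formulation

Let $\mathcal X=\{0,\dots,m-1\}^d$, where $m$ is a power of two, and let $n=m^d$. The signal is $\boldsymbol\beta=\mu\mathbf 1_S$, where $S$ is a uniformly random $k$-subset of $\mathcal X$. Measuring a finite region $A_t\subset\mathbb Z^d$ returns

$$y_t=\langle \mathbf x_t,\boldsymbol\beta+\boldsymbol\xi\rangle+\varepsilon_t,\qquad \mathbf x_t=\mathbf 1_{A_t}/\sqrt{|A_t|},\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2).\tag{1}$$

The support $S$, the clutter $\boldsymbol\xi$, and the variables $\varepsilon_t$ are independent. The landscape continues beyond the search area, so regions may overhang $\mathcal X$.

**The clutter.** The field $\boldsymbol\xi$ is centered, stationary and Gaussian on $\mathbb Z^d$, with integrable spectral density $f$. Thus $\operatorname{Var}\langle g,\boldsymbol\xi\rangle=\int|\hat g|^2f$, where $\int$ is the average over $[-\pi,\pi]^d$. Write $\lambda=\pi/\|\omega\|_\infty\ge1$ for the length scale of a frequency $\omega$. We assume there are a function $v\ge0$ and constants $\kappa\ge1$, $\alpha\ge0$ with

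$$\kappa^{-1}v(\lambda)\le f(\omega)\le\kappa\, v(\lambda),\qquad v(w)\le v(w')\le (w'/w)^\alpha v(w)\quad(1\le w\le w').\tag{2}$$

In particular $v$ is continuous, and is either positive or identically zero. We require $\sigma^2+v(1)>0$.

The case $v=0$, $\sigma=1$ is the noise model of Ma, Garnett, and Schneider. The case $\sigma=0$ describes queries to a stored image. Natural images have roughly $v(w)\propto w^2$ (Field 1987).

**The regions.** We consider three families, with $R\in[1,\infty]$.

- The *pyramid* $\mathcal P$ consists of the cubes $2^jz+\{0,\dots,2^j-1\}^d$ with $z\in\mathbb Z^d$ and $j\ge0$.
- $\mathcal B_R$ consists of the axis-parallel boxes whose longest side is at most $R$ times the shortest.
- $\mathcal C_R\supseteq\mathcal B_R$ consists of the nonempty sets $G\cap\mathbb Z^d$, where the convex body $G$ contains an axis-parallel cube of some side $s$ and lies in one of side $Rs$.

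**The goal.** A method makes at most $T$ adaptive measurements and returns a $k$-set $\hat S$. Its Bayes risk is $\frac1k\mathbb E|S\setminus\hat S|$. For $0<\epsilon\le1/2$, let $T^*$ be the least $T$ that allows risk at most $\epsilon$. The positive constants $c,C,C_0,C_1,C_2$ depend only on $d,\alpha,\kappa$.

**The sweep rate.** With $\nu^2/0=\infty$, put

$$\nu^2=\frac{\mu^2}{\log(1/\epsilon)},\qquad a=\min\Big\{n,\frac{\nu^2}{\sigma^2}\Big\},\qquad L=\min\{m,(Ra)^{1/d}\}.$$

Note that $a\le L^d$. Define

$$W=\max\{b\in(0,a]:\ b\,v(w(b))\le\nu^2\},\qquad 
w(b)=\begin{cases}\max\{1,b^{1/d}\}&\text{for }\mathcal P,\\ \max\{1,b/L^{d-1}\}&\text{for }\mathcal B_R,\ \mathcal C_R.\end{cases}\tag{3}$$

Informally, sensor noise limits a region to volume $a$, and hence its faces to area $L^{d-1}$. The thinnest available strip of volume $b$ then has thickness $w(b)$. After differencing, its clutter variance is about $b\,v(w(b))$.

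## 3 Proposed Methods

Let $r=\max\{1,\lceil\alpha/2\rceil\}$ and $p=r+1$. Let $\mathbf e$ be the first unit vector. "Left" means smaller first coordinate.

**The test.** A *brick* $B$ is a box with sides $w\times\ell\times\dots\times\ell$. Its *footprint* $A$ extends it leftward to length $h$, a multiple of $w$. We measure each of $A,A-w\mathbf e,\dots,A-pw\mathbf e$ exactly $\tau$ times, obtaining averages $\bar y_0,\dots,\bar y_p$, and form

$$Y_B=\sqrt{|A|}\sum_{i=0}^p(-1)^i\binom pi\bar y_i=\langle g_B,\boldsymbol\beta\rangle+Z_B,\qquad g_B=\sum_{i=0}^p(-1)^i\binom pi\mathbf 1_{A-iw\mathbf e}.\tag{4}$$

Given the current estimate $\hat S$, the *score* of $B$ is $Y_B-\mu\langle g_B,\mathbf 1_{\hat S}\rangle$.

**The design subroutine.** Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$. Choose initial sides as follows.

- If $W<1$, set $w_0=h_0=\ell_0=1$.
- If $W\ge1$ and either the family is $\mathcal P$ or $d=1$, set $w_0=h_0=\ell_0=\lfloor w(W)\rfloor_2$.
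- Otherwise set $w_0=\lfloor w(W)\rfloor_2$ and $\ell_0=\lfloor\min\{L,W^{1/(d-1)}\}\rfloor_2$. Let $h_0$ be the least power of two that is at least $\max\{w_0,\ell_0/R\}$.

At level $j$ we use $w_j=\max\{1,2^{-j}w_0\}$, and likewise $h_j$ and $\ell_j$. The brick volume, footprint volume and repetition count are

$$b_j=w_j\ell_j^{d-1},\qquad a_j=h_j\ell_j^{d-1},\qquad \tau_j=\lceil2^{j-1}a_j/a\rceil .$$

The level-$j$ bricks form the grid tiling anchored at the origin. Each has at most $2^d$ children at level $j+1$. From level $J_0=\log_2\ell_0$ onward they are single points.

For a large integer constant $C_1$, the first and last levels are

$$j_0=\min\Big\{j\ge C_1: b_j\le\frac n{12pk}\Big\},\qquad J=\max\Big\{J_0,\ C_1+\Big\lceil\log_2\frac{\log(n/\epsilon)}{\log(1/\epsilon)}\Big\rceil\Big\}.$$

The test of a brick at a given level is performed when first needed, and its outcome is stored.

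**The inference subroutine.** Because $g_B$ takes both signs, one signal can hide another or create a false peak. The filter only looks left, however, so the leftmost signal in a group stays visible. SDS confirms it, subtracts it, and rescores the stored tests.

> **Algorithm 1** Sliding Difference Search (SDS)
>
> 1. Set $\hat S=\emptyset$.
> 2. Score all level-$j_0$ bricks in $\mathcal X$. Call a brick *open* if its score exceeds $\mu/2$. Recursively score the children of open bricks, down to level $J$.
> 3. For each open level-$J$ point $\theta\notin\hat S$, score the level-$J$ points $\theta-\mathbf e,\dots,\theta-p\mathbf e$. *Confirm* $\theta$ if all $p$ scores lie in $(-\mu/2,\mu/2)$.
> 4. If some point is confirmed, add one such point to $\hat S$ and return to step 2.
> 5. Stop as soon as a pass confirms nothing, $|\hat S|=k$, or the budget is exhausted. Pad $\hat S$ to size $k$.

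## 4 Theoretical Analysis

### 4.1 Baseline Results

**Theorem 1** (Limits of any method). *Let $n\ge C_0k$. Every adaptive, possibly randomized method with regions in $\mathcal P$, or in $\mathcal C_R$, and Bayes risk at most $\epsilon$ has*

$$T\ge c\left(\frac nW+\frac{k\log(n/k)}{\log(k+1)}\right),$$

*where $W$ is the sweep rate of that family. With arbitrary finitely supported unit sensing vectors, $T\ge c\,n(\sigma^2+v(1))/\nu^2$.*

The pyramid bound applies in particular to RSI and CASS on a pyramid, even if their inference uses the exact law of the clutter.

### 4.2 Main Result

**Theorem 2** (Sample complexity of SDS). *Suppose that*

$$n\ge C_0k\log(2n)\qquad\text{and}\qquad\mu^2\ge C_0\,v(1)\log(n/\epsilon).\tag{5}$$

*Then SDS, using only regions in $\mathcal P$, or only regions in $\mathcal B_R$, has Bayes risk at most $\epsilon$ with budget*

$$T=C\left(\frac nW+k\log\frac nk\right).$$

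The second condition in (5) says that a signal can be told from the background at close range. No budget suffices unless $\mu^2\ge c\,v(1)\log(n/(k\epsilon))$ (Remark A.4). The two theorems combine as follows.

**Corollary 3.** *Under (5), for each of $\mathcal P$, $\mathcal B_R$ and $\mathcal C_R$,*

$$T^*=\Theta\big(n/W+k\log(n/k)\big)$$

*whenever $k$ is bounded or $k\log(n/k)\le n/W$. In all cases the formula holds within a factor $O(\log(k+1))$.*

### 4.3 Proof Sketch

For Theorem 1, we split a point signal into a smooth bump of width $w=w(W)$ and a remainder. The bump resembles clutter. Whatever the measurements are, they can expose it at only $O(T\nu^2/v(w))$ positions. The remainder sums to zero, so a region sees it only within distance $O(w)$ of its boundary. Small regions have little boundary, and large regions have too much sensor noise. Together these limits allow $O(W)$ exposed positions per measurement.

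For Theorem 2, our bound on the noise variance of a test halves at each level, so false alarms cost little. A missed signal must lead, through a chain of signals each hidden by the next, to an unusually noisy test. The expected number of such chains is small.

Appendices A and B give the full proofs.

## 5 Power-Law Backgrounds

Take $v(w)=\min\{w,m\}^\alpha$ with $\alpha>0$. For $\nu\ge1$, solving (3) gives

$$W=\min\{a,\nu^{2d/(d+\alpha)}\}\ \text{ for }\mathcal P,\qquad W=\min\{a,\nu^2,(\nu^2L^{\alpha(d-1)})^{1/(1+\alpha)}\}\ \text{ for }\mathcal B_R,\mathcal C_R.$$

Table 1: Order of $T^*$ for $k=1$, $\sigma=1$, $\epsilon=1/2$ and $C\log n\le\mu^2\le n$.

| Regions | General $d,\alpha$ | $d=\alpha=2$ |
|---|---|---|
| Pyramid | $n/\mu^{2d/(d+\alpha)}$ | $n/\mu$ |
| Cubes, or all convex sets of bounded aspect ratio | $n/\mu^{2-\frac{2\alpha}{d(1+\alpha)}}$ | $n/\mu^{4/3}$ |
| All boxes, or all convex sets | $n/\mu^2+(n^{1+\alpha/d}/\mu^2)^{1/(1+\alpha)}$ | $n/\mu^2+(n/\mu)^{2/3}$ |
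| Unconstrained (within a factor $\log n$) | $n/\mu^2$ | $n/\mu^2$ |

The upper bound in the last row is part (b) of the next result, proved in Appendix C.

**Proposition 4** (Passive comparisons). *Let $k=1$ and $\epsilon=1/2$, and assume (2) and (5).*

*(a) Suppose powers of two $1\le h\le\ell\le\min\{m,Rh\}$ satisfy $\ell^{d-1}(v(1)+\sigma^2h)\le c\mu^2/\log(2n)$. Then a passive design in $\mathcal B_R$ attains risk $1/2$ with $Cn/\ell^{d-1}$ measurements.*

*(b) A passive unconstrained design attains risk $1/2$ with $C(1+n(\sigma^2+v(1))/\mu^2)\log(2n)$ measurements.*

Three consequences follow.

**Region sensing is costly on the line.** For $d=1$, the first three rows all equal $n/\mu^{2/(1+\alpha)}$, polynomially worse than unconstrained sensing. For $d\ge2$, boxes match the unconstrained lower bound as long as $\mu^2\le n^{1-1/d}$.

**On a stored image, sliding cubes suffice.** If $\sigma=0$, then $L=m$ for every $R$. Cubes attain the third row, while the pyramid stays in the first. The exponent $4/3$ therefore comes from the interaction of the two kinds of noise.

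**Shape can matter more than adaptivity.** Let $d=\alpha=2$ and $\mu^2\le\sqrt n$. Part (a) with $h=1$ gives a passive design of size $O(n\log n/\mu^2)$. Once $\mu\gg\log n$, it beats every active method on the pyramid.

## 6 Discussions

Under independent noise, or white frozen clutter, all our families have the same sweep rate. Correlation separates them, and the useful part of a region becomes its boundary.

These results are theoretical. They assume point signals, sharp region edges, and permission to overhang the search area. The lower bound covers discs and rotated polygons, but our algorithm uses boxes, and we have not shown that discs alone attain the bound. We also do not know whether greedy information gain, with the correct posterior and freely placed squares, attains the exponent $4/3$.

## A Theoretical Properties for Arbitrary Designs

We may fix the method's randomness and assume it makes exactly $T$ measurements. If $\sigma=0$, a measurement in the span of earlier ones is redundant. We replace it by a new distant point, so that the sensing vectors are linearly independent.

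For a fixed sequence $\mathbf x_1,\dots,\mathbf x_T$, the covariance $K$ of the noise in $(y_t)$ is then positive definite. Let $K=\Gamma\Gamma^\top$ be its Cholesky factorization, and define

$$\psi_t=\sum_{i\le t}(\Gamma^{-1})_{ti}\,\mathbf x_i,\qquad \|g\|_*^2=\sum_t\langle\psi_t,g\rangle^2,\qquad q(\theta)=\|\mathbf 1_{\{\theta\}}\|_*^2 .$$

The seminorm $\|g\|_*$ vanishes if $g$ is orthogonal to every $\mathbf x_t$. Since $K$ is the clutter covariance plus $\sigma^2I$,

$$\operatorname{Cov}\big((\langle\psi_t,\boldsymbol\xi\rangle)_t\big)\preceq I,\qquad \sigma^2\|g\|_*^2\le\sum_t\langle\mathbf x_t,g\rangle^2.\tag{A.1}$$

The *coverage* of the sequence is

$$V=\sum_{\theta\in\mathcal X}\min\{1,\nu^2q(\theta)\}.$$

### A.1 Small Coverage Implies Large Risk

**Lemma A.1.** *If $n\ge16k$ and every run of a method has $V\le n/2000$, its Bayes risk exceeds $\epsilon$.*

*Proof.* Write $S=S'\cup\{\theta\}$, where $\theta$ is a uniform element of $S$. The risk is $\Pr(\theta\notin\hat S)$. Fix $S'$, so that $\theta$ is uniform on $\mathcal X\setminus S'$. Let $P_0$ and $P_\theta$ be the laws of the observations under the supports $S'$ and $S'\cup\{\theta\}$.

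Each $\mathbf x_t$ is determined by earlier observations. Hence the conditional law of $y_t$ given the past is the same as for a design fixed in advance. Given the past, the innovation

$$z_t=\sum_{i\le t}(\Gamma^{-1})_{ti}\big(y_i-\mu\langle\mathbf x_i,\mathbf 1_{S'}\rangle\big)$$

is therefore $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\mu\psi_t(\theta),1)$ under $P_\theta$. The function $\psi_t$ is determined by the past. It follows that

$$\frac{dP_\theta}{dP_0}=e^{M_\theta-\rho_\theta/2},\qquad M_\theta=\mu\sum_t\psi_t(\theta)z_t,\qquad\rho_\theta=\mu^2q(\theta),$$

and that $\mathbb E_0e^{sM_\theta-s^2\rho_\theta/2}=1$ for every real $s$. Markov's inequality with $s=-30$ gives

$$P_0(M_\theta<-15\rho_\theta-0.1)\le e^{-3}<1/20 .$$

Discard three sets of points:

- the at most $n/8$ points of $S'\cup\hat S$;
- the points with $\nu^2q(\theta)>1/100$, of which there are at most $100V\le n/20$;
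- the points with $M_\theta<-15\rho_\theta-0.1$.

Under $P_0$, at least $0.775n$ points remain in expectation. Each has $\rho_\theta\le\log(1/\epsilon)/100$, so its likelihood ratio is at least $e^{-15.5\rho_\theta-0.1}\ge0.9\,\epsilon^{0.155}$. Thus

$$\frac1{n-k+1}\sum_{\theta\notin S'}P_\theta(\theta\notin\hat S)\ge0.69\,\epsilon^{0.155}>\epsilon,$$

because $\epsilon^{0.845}\le2^{-0.845}<0.56$. ∎

### A.2 Coverage per Measurement

For an integer $u\ge1$, let $\partial_uA$ be the set of $\theta\in\mathbb Z^d$ such that $\theta+[-u,u]^d$ contains lattice points both inside and outside $A$.

**Lemma A.2** (Boundary of a convex region). *Let $A=G\cap\mathbb Z^d$, where $G$ is a convex body.*

1. *An axis-parallel cube of side $D$ contains at most $Cu(D+u)^{d-1}$ points of $\partial_uA$.*
2. *If $G$ contains an axis-parallel cube of side $s\ge8u$, then $|\partial_uA|\le C(u/s)|A|$.*

*Proof.* **Part 1.** Enlarge the cube by $u$ on every side, and let $G'$ be its intersection with $G$. The unit cubes centered at the counted points lie within Euclidean distance $2u\sqrt d$ of the boundary of $G'$. Surface area is monotone under inclusion of convex sets. So each inner or outer parallel surface of $G'$ within that distance has area at most $C(D+u)^{d-1}$. Integrating over the distance gives the bound.

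**Part 2.** Take the center of the inscribed cube as origin, and put $\eta=4u/s\le1/2$. Then $[-2u,2u]^d\subseteq\eta G$. By convexity, the unit cubes centered on $\partial_uA$ lie in $(1+\eta)G\setminus(1-\eta)G$, and those centered on $A$ cover $(1-\eta)G$. Hence

$$|\partial_uA|/|A|\le\big((1+\eta)^d-(1-\eta)^d\big)/(1-\eta)^d\le C\eta.\qquad∎$$

**Lemma A.3** (Coverage bound). *Any $T$ regions in $\mathcal P$, or in $\mathcal C_R$, have $V\le CTW$. Any $T$ unit sensing vectors have $V\le CT\nu^2/(\sigma^2+v(1))$.*

*Proof.* **Part 1: bounds for all designs.** By (A.1),

$$\sigma^2\sum_\theta q(\theta)\le T.\tag{A.2}$$

For $w\ge1$, let $\varphi$ be the $r$-fold convolution of the uniform distribution on $\{0,\dots,\lceil w\rceil-1\}^d$, and let $\varphi_\theta$ be its translate by $\theta$. It has total mass one and support in $\{0,\dots,u-1\}^d$, where $u=r\lceil w\rceil\le2rw$.

The usual bound on the Dirichlet kernel gives $|\hat\varphi(\omega)|\le\min\{1,\lambda/w\}^r$. Since $2r\ge\alpha$, (2) gives $v(w)|\hat\varphi|^2\le v(\lambda)\le\kappa f$. Parseval's identity and (A.1) yield

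$$v(w)\sum_{\theta\in\mathbb Z^d}\|\varphi_\theta\|_*^2=v(w)\sum_t\int|\hat\psi_t|^2|\hat\varphi|^2\le\kappa\sum_t\int|\hat\psi_t|^2f\le\kappa T.\tag{A.3}$$

For $w=1$ this reads $v(1)\sum_\theta q(\theta)\le\kappa T$. Adding (A.2) proves the claim for arbitrary vectors.

If $W=a$, then (A.2) and $V\le n$ give $V\le TW$. Otherwise set $w=w(W)$. Continuity in (3) gives $Wv(w)=\nu^2$, so

$$\nu^2\sum_{\theta\in\mathbb Z^d}\|\varphi_\theta\|_*^2\le\kappa TW.\tag{A.4}$$

This finishes the proof if $w=1$. Assume from now on that $w>1$.

**Part 2: the pyramid.** Here $W=w^d$. Tile $\mathbb Z^d$ by pyramid cubes of side $U$, where $2u\le U<4u$. At most $T$ tiles strictly contain a measured region. These contribute at most $TU^d\le CTW$ to $V$.

On any other tile $Q$, every $\mathbf x_t$ is constant. Hence $q(\theta)=\|\varphi_z\|_*^2$ whenever $\theta\in Q$ and $\varphi_z$ is supported in $Q$. At least $2^{-d}|Q|$ points $z\in Q$ qualify, so

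$$\sum_{\theta\in Q}q(\theta)\le2^d\sum_{z\in Q}\|\varphi_z\|_*^2.$$

Sum over these tiles and apply (A.4).

**Part 3: convex regions.** Here $W=wL^{d-1}$, and $w\le L$ because $W\le L^d$. The quantity $\langle\mathbf x_t,\mathbf 1_{\{\theta\}}-\varphi_\theta\rangle^2$ is at most $1/|A_t|$, and it vanishes unless $\theta\in\partial_uA_t$. The triangle inequality and (A.1) give

$$\min\{1,\nu^2q(\theta)\}\le2\nu^2\|\varphi_\theta\|_*^2+2\sum_{t:\,\theta\in\partial_uA_t}\min\Big\{1,\frac{\nu^2}{\sigma^2|A_t|}\Big\}.$$

This also holds for $\sigma=0$: either the sum is at least one, or $\|\mathbf 1_{\{\theta\}}-\varphi_\theta\|_*=0$. By (A.4), it remains to show that every $A\in\mathcal C_R$ satisfies

$$|\partial_uA\cap\mathcal X|\cdot\min\Big\{1,\frac{\nu^2}{\sigma^2|A|}\Big\}\le CwL^{d-1}.\tag{A.5}$$

If $L=m$, this is Lemma A.2(1) applied to $\mathcal X$.

If $L<m$, then $a=L^d/R=\nu^2/\sigma^2$, and $w\le a/L^{d-1}=L/R$. Let $s$ be the inner side length in the definition of $\mathcal C_R$.

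- If $s\le16rL/R$, then $\partial_uA$ lies in a cube of side $20rL$, and Lemma A.2(1) gives (A.5).
- If $s>16rL/R$, then $s\ge8u$. By Lemma A.2(2), the left side of (A.5) is at most $C(u/s)a\le C(wR/L)(L^d/R)=CwL^{d-1}$. ∎

### A.3 The Proof of Theorem 1

Lemmas A.1 and A.3 give $T\ge cn/W$ and the unconstrained bound.

For the remaining term, condition on the clutter, the sensor noise and the method's randomness. The output is then determined by the counts $|A_t\cap S|$, so it has at most $(k+1)^T$ possible values. A fixed $k$-set shares at least $k/4$ points with $S$ with probability at most $2^k(k/n)^{k/4}$.

Risk at most $1/2$ forces $|S\cap\hat S|\ge k/4$ with probability at least $1/3$. Therefore

$$(k+1)^T\ge\tfrac13\big(n/(16k)\big)^{k/4}.$$

For large $C_0$ this gives $T\log(k+1)\ge\frac k8\log(n/k)$. ∎

**Remark A.4** (Necessity of close-range contrast). Let $v(1)>0$ and $n\ge C_0k$. For any unit vector $(\gamma_t)$, (A.1) and (2) give $\|\sum_t\gamma_t\psi_t\|_2^2\le\kappa/v(1)$. Hence $q(\theta)\le\kappa/v(1)$, and $\rho_\theta\le\bar\rho:=\kappa\mu^2/v(1)$ for every budget.

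For risk at most $\epsilon$, Lemma A.1 forces $\bar\rho>\log(1/\epsilon)/2000$. Also $\mathbb E_0(dP_\theta/dP_0)^2\le e^{\bar\rho}$, so Cauchy–Schwarz gives $\frac12\le\Pr(\theta\in\hat S)\le(2ke^{\bar\rho}/n)^{1/2}$. Together these yield $\mu^2\ge c\,v(1)\log(n/(k\epsilon))$.

## B Theoretical Properties for SDS

### B.1 Basic Properties of a Test

**Lemma B.1.** *The function $g_B$ is integer-valued and equals one on $B$. Its support lies in at most $2p$ translates of $B$, at offsets determined by $w$ and $h$. All of these except $B$ lie strictly to the left of $B$. Moreover,*

$$\operatorname{Var}Z_B\le2\pi^{2r}\kappa\,|B|\,v(w)+4^p\sigma^2|A|/\tau .$$

*Proof.* Let $(Dg)(z)=g(z)-g(z+w\mathbf e)$. Then

$$g_B=D^p\mathbf 1_A=D^r(\mathbf 1_B-\mathbf 1_{B-h\mathbf e}),$$

which gives the claims about values and support.

The Fourier multiplier of $D$ has modulus $|1-e^{iw\omega_1}|\le\pi\min\{1,w/\lambda\}$. By (2), $\min\{1,w/\lambda\}^{2r}f(\omega)\le\kappa v(w)$. Since $\|\mathbf 1_B-\mathbf 1_{B-h\mathbf e}\|_2^2=2|B|$, Parseval's identity bounds the clutter variance by the first term. The sensor variance is $\binom{2p}p\sigma^2|A|/\tau$. ∎

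We next record the properties of the design. By (5), $v(1)\le\nu^2$. Also $w(b)=1$ for $b\le\min\{1,a\}$. So $W<1$ implies $W=a$.

If $W\ge1$, in the case of boxes with $d\ge2$, we have $w(W)\le\min\{L,W^{1/(d-1)}\}=(W/w(W))^{1/(d-1)}$ and $L^d/R\le a$. These facts give

$$2^{-d}W\le b_0\le W,\qquad a_0\le2a\qquad(W\ge1),$$

and the same inequalities are immediate for $\mathcal P$ and for $d=1$. In all cases,

$$w_j\le h_j\le\ell_j\le\min\{m,Rh_j\},\qquad b_0v(w_0)\le\nu^2,\qquad \tau_0/b_0\le2^d/W.\tag{B.1}$$

Thus the measured regions belong to $\mathcal B_R$. In the pyramid case they belong to $\mathcal P$.

Up to level $J_0$, both $b_j$ and $a_j$ at least halve at each step. Hence $\tau_j=1$ for $1\le j\le J_0$. At every level, $b_{j+1}\ge2^{-d}b_j$ and $\tau_{j+1}\le2\tau_j$. Finally, (5) gives $n\ge12pk$, so $j_0\le J$.

Draw the sensor noise for all possible tests in advance. The family $(Z_B)$ is then independent of $S$. Call a brick *bad* at its level if $|Z_B|\ge\mu/2$.

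**Lemma B.2.** *Choose $C_1$ large and then $C_0\ge2^{C_1+1}$. A brick at level $j\in[j_0,J]$ is bad with probability at most $\epsilon\,2^{-(d+2)j}/8$. At level $J$, the probability is also at most $\epsilon/(4(p+1)n)$.*

*Proof.* For $j\le J_0$, (B.1) gives $b_jv(w_j)\le2^{-j}\nu^2$. If $J_0<j\le J$, then $b_jv(w_j)=v(1)$ and $2^j\le2^{C_1+1}\log(n/\epsilon)/\log(1/\epsilon)$, so (5) gives the same bound. At every level, $\sigma^2a_j/\tau_j\le2^{1-j}\nu^2$.

By Lemma B.1, $\operatorname{Var}Z_B\le C_22^{-j}\nu^2$, where $C_2$ does not depend on $C_1$. The Gaussian tail bound gives

$$\Pr(B\text{ is bad})\le2\,\epsilon^{2^j/(8C_2)}.$$

At level $J$ this is at most $2(\epsilon/n)^{2^{C_1}/(8C_2)}$. Both claims follow for large $C_1$, since $\epsilon\le1/2$. ∎

### B.2 The Proof of Theorem 2

Put $N=n\tau_{j_0}/b_{j_0}$, so that the first scan costs $(p+1)N$ measurements. If $j_0=C_1$, then (B.1) gives $N\le Cn/W$. If $j_0>C_1$, then $b_{j_0-1}>n/(12pk)\ge1$. In that case $j_0\le J_0$, $\tau_{j_0}=1$, and $N\le Ck$. Thus

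$$N\le C(n/W+k).\tag{B.2}$$

Let $\mathcal E$ be the event that both of the following hold.

- No level-$J$ point in $\mathcal X$, or within $p$ steps to its left, is bad.
- The sum of $\tau_j$ over the bad bricks in $\mathcal X$, at levels $j_0\le j\le J$, is at most $N$.

The first condition involves at most $(p+1)n$ points, so it fails with probability at most $\epsilon/4$. The sum in the second has expectation at most

$$\sum_{j\ge j_0}N2^{(d+1)(j-j_0)}\,\epsilon\,2^{-(d+2)j}/8\le N\epsilon/4 .$$

Hence $\Pr(\mathcal E^c)\le\epsilon/2$. We analyze SDS on $\mathcal E$, at first ignoring the budget.

**Every confirmed point is a signal.** Suppose inductively that $\hat S\subseteq S$, and put $\chi=\mathbf 1_{S\setminus\hat S}$. The score of $B$ is $\mu\langle g_B,\chi\rangle+Z_B$. At level $J$,

$$\langle g_{\{\theta\}},\chi\rangle=\sum_{i=0}^p(-1)^i\binom pi\chi(\theta-i\mathbf e).$$

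If $\theta$ is confirmed, this integer vanishes at $\theta-\mathbf e,\dots,\theta-p\mathbf e$. So on the $2p$ points $\theta-\mathbf e,\dots,\theta-2p\mathbf e$, the function $\chi$ agrees with a polynomial of degree less than $p$. That polynomial takes one of the values $0,1$ at least $p$ times, so it is a constant $\chi_0\in\{0,1\}$.

The integer at $\theta$ is therefore $\chi(\theta)-\chi_0$. It is positive because $\theta$ is open. Thus $\chi(\theta)=1$, which completes the induction.

**The budget suffices.** Outcomes are stored, so a level-$j$ brick that is ever open causes at most $C\tau_j$ further measurements over the whole run. Bad bricks therefore cause at most $CN$ measurements.

If an open brick is not bad, the support of $g_B$ meets $S$. By Lemma B.1 there are at most $2pk$ such bricks per level. They cause at most $Ck\sum_{j=j_0}^J\tau_j$ measurements.

- If $J=J_0$, all these $\tau_j$ equal one, and $2^{J-j_0}\le b_{j_0}\le n/k$.
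- If $J>J_0$, then $2^J\le C\log(2n)\le Cn/k$ by (5), and $\sum_j\tau_j\le J+1+2^J/a$.

In both cases the cost is at most $C(k\log(n/k)+n/a)$. Since $W\le a$, this and (B.2) show that the stated budget is not exhausted on $\mathcal E$.

**Few signals are missed.** Let $B_j(\theta)$ be the level-$j$ brick containing $\theta$. Define the *shadow* of $\theta$ as

$$\{\theta-\mathbf e,\dots,\theta-2p\mathbf e\}\ \cup\bigcup_{j=j_0}^J\big(\operatorname{supp}g_{B_j(\theta)}\setminus B_j(\theta)\big).$$

It lies strictly to the left of $\theta$. Levels $j\ge J_0$ add nothing to the first set. So the shadow has size at most

$$2p+2p\sum_{j_0\le j<J_0}b_j\le6p\,b_{j_0}\le\frac n{2k}.$$

Suppose that, on $\mathcal E$, a signal $\theta$ is missing from $\hat S$ before padding. Then the last pass confirmed nothing. We claim that either some $B_j(\theta)$ is bad, or the shadow of $\theta$ contains another missing signal. Otherwise every $B_j(\theta)$ has score above $\mu/2$, and the $p$ preceding points have scores in $(-\mu/2,\mu/2)$. The last pass would then have confirmed $\theta$.

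Repeat this argument, moving strictly left each time. Every missing signal starts a chain of distinct signals $\theta_0,\dots,\theta_i$ in which each lies in the shadow of its predecessor and $\theta_i$ lies in a bad brick.

There are at most $n(n/2k)^i$ candidate chains with $i$ steps. Each is contained in $S$ with probability at most $(k/n)^{i+1}$. Independently of $S$, its last point lies in a bad brick with probability at most $\epsilon/4$, by Lemma B.2. Therefore

$$\mathbb E\big[|S\setminus\hat S|\,\mathbf 1_{\mathcal E}\big]\le\sum_{i\ge0}n\Big(\frac n{2k}\Big)^i\Big(\frac kn\Big)^{i+1}\frac\epsilon4=\frac{k\epsilon}2 .$$

The Bayes risk is at most $\epsilon/2+\Pr(\mathcal E^c)\le\epsilon$. ∎

## C The Proof of Proposition 4

**(a)** Tile $\mathcal X$ by bricks with sides $1\times\ell\times\dots\times\ell$, and test each with footprint length $h$ and $\tau=1$. Do the same with every other axis in the role of $\mathbf e$. This uses $d(p+1)n/\ell^{d-1}$ measurements.

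For small $c$, Lemma B.1 and a union bound show that no test is bad, with probability at least $1/2$. On that event, the leftmost brick with $Y_B>\mu/2$ in each scan gives the corresponding coordinate of the signal.

**(b)** For $\theta\in\mathcal X$, let $g_\theta$ be the filter (4) with $w=h=\ell=1$, and put $F(\theta)=\langle g_\theta,\boldsymbol\beta+\boldsymbol\xi\rangle$. By Lemma B.1, (5) and Markov's inequality, with probability at least $3/4$,

$$\max_\theta|\langle g_\theta,\boldsymbol\xi\rangle|<\mu/4\qquad\text{and}\qquad\|F\|_2^2\le C(\mu^2+nv(1)).$$

We estimate $F$ by the standard random-sign sketch. For independent uniform signs $z_\theta$, the vector $\sum_\theta z_\theta g_\theta$ has norm at most $2^p\sqrt n$. One measurement in this direction, after rescaling, returns $\langle z,F\rangle$ with sensor variance at most $4^p\sigma^2n$.

Multiply this reading by $z_\theta$ and average over $T$ independent draws. Given $F$, the result estimates $F(\theta)$ with centered sub-Gaussian error of variance proxy $(\|F\|_2^2+4^p\sigma^2n)/T$. With the stated $T$, all errors are below $\mu/4$ with conditional probability at least $3/4$. The leftmost point whose estimate exceeds $\mu/2$ is then the signal. ∎
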